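\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\SG}{\mathcal{SG}^N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}

\title{Lexicographic Rankings in Almost All Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lexicographic Ranking based on Minimal winning coalitions (LRM) and its dual, the criticality-based ranking, coincide on complete simple games. We ask how they are related, to each other and to the classical power indices, in a game drawn uniformly from all simple games on $n$ players, as $n\to\infty$. We prove that in almost all games the Public Good, Deegan-Packel, Banzhaf and Shapley-Shubik indices give the same linear order. This order, the LRM and the criticality-based ranking are asymptotically independent, in the strong sense that every triple of linear orders has probability $(1+o(1))/(n!)^3$. We obtain that the LRM is self-dual on a fraction $(1+o(1))/n!$ of all games, and that a fraction $(1+o(1))/(n!)^2$ is weakly complete. Finally, we locate the transition at which a size-discounted Public Good Index stops following the Banzhaf index and starts following the LRM.

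\medskip\noindent
\textbf{keywords}: Simple Games, Ranking, Ordinal Equivalence, Dual Game, Weak Desirability, Asymptotic Enumeration
\end{abstract}

\section{Introduction}

Two power indices are \emph{ordinally equivalent} on a simple game if they rank its players in the same way. The usual source of ordinal equivalence is the \emph{desirability relation} \cite{Isbell}. When this relation is total the game is called complete, and the Banzhaf \cite{Banzhaf} and Shapley-Shubik \cite{SS} indices both reproduce it \cite{DM}. The equivalence of these two indices was extended to the \emph{weakly complete} games in \cite{CF}, and to further classes in \cite{Freixas}. The Public Good Index (PGI) \cite{Holler} and the Deegan-Packel index (DPI) \cite{DP}, which count minimal winning coalitions only, can contradict desirability even in weighted games.

Aleandri, Fragnelli and Moretti \cite{AFM} removed this defect by counting minimal winning coalitions size by size and comparing the counts lexicographically. They characterized the resulting solution, the LRM, by three axioms, and showed that on the dual game it gives the criticality-based ranking of \cite{ADFM}. On complete games, therefore, the LRM, the criticality-based ranking and the Banzhaf index agree, while the PGI and the DPI may dissent. They also gave an example in which the first two rankings differ, and suggested studying the powers to win and to block when desirability is silent.

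The question of this paper is which of these rankings agree in a \emph{typical} simple game. We give the same probability to all simple games on $n$ labelled players and let $n$ grow. The picture turns out to be opposite to the one for complete games. In almost all games the PGI and the DPI give exactly the order of the Banzhaf and Shapley-Shubik indices. This common order, the LRM and the criticality-based ranking behave like three independent uniform orders: each triple of linear orders has probability $(1+o(1))/(n!)^3$ (Theorem \ref{th:main}). For instance, the criticality-based ranking is asymptotically as likely to reverse the LRM as to equal it.

Since the estimate holds for each single triple, it also counts rare classes of games. The LRM is self-dual on a fraction $(1+o(1))/n!$ of the games, and a fraction $(1+o(1))/(n!)^2$ is weakly complete (Theorem \ref{th:weak}). We then weight the minimal winning coalitions of size $k$ by $\lambda^{-k}$, with $\lambda\ge1$. Two of the three axioms of \cite{AFM} hold as soon as $\lambda>n-2$. Yet this index follows the Banzhaf index in almost all games if and only if $\lambda=o(2^{n/4}/n^2)$, and it follows the LRM in almost all games if and only if $\lambda/(n^22^{n/4})\to\infty$ (Theorem \ref{th:threshold}).

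The probability that solutions disagree was studied by Merlin, Valognes and Pai \cite{MVP} for linear values of random TU games and for composite weighted games. Fritz and Moretti \cite{FM} compare two related lexicographic solutions by simulation, for five and six players. We know of no earlier limit law for rankings over all simple games, and of no asymptotic count of weakly complete games. Our starting point is Korshunov's description of almost all monotone Boolean functions \cite{Korshunov}, in which only three consecutive coalition sizes matter; see also Sapozhenko \cite{Sapozhenko} and Jenssen, Malekshahian and Park \cite{JMP}. We show that each of the three rankings is decided by a different one of these sizes.

Section \ref{sec:pre} fixes the notation and Section \ref{sec:typ} describes the coalitions of a typical game. The independence theorem is proved in Section \ref{sec:ind} and applied to duality and desirability in Section \ref{sec:dual}. Section \ref{sec:disc} deals with the discounted index, and Section \ref{sec:concl} contains final remarks.

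\section{Preliminaries and notation}\label{sec:pre}

Let $N=\{1,\dots,n\}$. A \emph{simple game} is a monotone map $v:2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$, and $\SG$ is the set of these games. A coalition $S$ wins if $v(S)=1$ and loses otherwise. We write $\cL_k$ for the family of coalitions of size $k$, $\cW_k$ for the winning ones among them, and $\cW^v_{\min}$ for the minimal winning coalitions. The \emph{dual} game is $v^*(S)=1-v(N\setminus S)$. Its minimal winning coalitions are the \emph{minimal blocking} coalitions of $v$. For $1\le k\le n$ define vectors $\mu_k,\mu_k^*,\kappa_k\in\mathbb{R}^N$ by
\begin{align*}
\mu_k(i)&=|\{S\in\cW^v_{\min}\cap\cL_k: i\in S\}|,\\
\mu^*_k(i)&=|\{S\in\cW^{v^*}_{\min}\cap\cL_k: i\in S\}|,\\
\kappa_k(i)&=|\{S\in\cW_k: i\in S,\ v(S\setminus\{i\})=0\}|.
\end{align*}

A \emph{ranking} is a total preorder on $N$, and a \emph{linear order} is a ranking without ties. For a linear order $\sigma$ and a ranking $R$, the inclusion $\sigma\subseteq R$ says that $\sigma$ arises from $R$ by breaking ties.

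\begin{definition}[\cite{AFM,ADFM}]
The \emph{LRM} $R^v_\ell$ ranks the players in decreasing lexicographic order of $\theta_v(i)=(\mu_1(i),\dots,\mu_n(i))$. The \emph{criticality-based ranking} $R^v_c=R_\ell^{v^*}$ does the same with $\theta^*_v(i)=(\mu^*_1(i),\dots,\mu^*_n(i))$.
\end{definition}

An index $\phi$ gives the ranking $R^v_\phi$ by decreasing values of $\phi_i(v)$. We treat the following indices simultaneously.

\begin{definition}
An index is \emph{moderate} if, up to a positive factor that may depend on the game, it equals $\sum_kw_k\mu_k$, $\sum_kw_k\mu_k^*$ or $\sum_kw_k\kappa_k$, with positive weights such that $2^{-n/10}\le w_{k+1}/w_k\le2^{n/10}$ for all $k<n$.
\end{definition}

For large $n$ this covers the PGI $\sum\mu_k$, the DPI $\sum\mu_k/k$, the same two indices of the dual game, the Banzhaf index $\beta=\sum\kappa_k$ and the Shapley-Shubik index $\sum(k-1)!(n-k)!\,\kappa_k$, all written without normalization.

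Player $i$ is at least as \emph{desirable} as $j$, written $i\succeq j$, if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. The \emph{weak desirability} relation \cite{CF} holds from $i$ to $j$ if $\kappa_k(i)\ge\kappa_k(j)$ for all $k$. A game is \emph{complete}, or \emph{weakly complete}, if the corresponding relation is total.

\begin{example}
Let $n=7$, and let a coalition win if it contains both $1$ and $2$, or at least three of the other five players. Then
\begin{align*}
\theta_v(1)&=(0,1,0,0,0,0,0), & \theta^*_v(1)&=(0,0,0,10,0,0,0),\\
\theta_v(3)&=(0,0,6,0,0,0,0), & \theta^*_v(3)&=(0,0,0,12,0,0,0).
\end{align*}
The values $(\kappa_2,\kappa_3,\kappa_4)$ are $(1,5,10)$ for player $1$ and $(0,6,12)$ for player $3$, and the other $\kappa_k$ vanish. So the game is not weakly complete. The LRM puts $1$ above $3$, whereas the criticality-based ranking, the PGI and the Banzhaf index put $3$ above $1$.
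\end{example}

In all probabilistic statements $v$ is uniform on $\SG$, so that $v^*$ is uniform too, and $n$ is sufficiently large. Implied constants are absolute. An event is \emph{negligible} if its probability is at most $e^{-cn^2}$ for a constant $c>0$. We put
\[
\eps_n=2^{-n/25},\qquad M=\binom n{\lfloor n/2\rfloor},
\]
and note that a negligible event has probability $o(\eps_n/(n!)^3)$. The sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ are called \emph{central}.

For a family $F$ of coalitions, the vector $\deg F\in\mathbb{R}^N$ counts the members of $F$ containing each player. Only differences between players matter, so we measure vectors by the seminorm $\|u\|=\max_{i,j}|u_i-u_j|$ and write $u\equiv u'$ if $\|u-u'\|=0$.

The \emph{distance} between coalitions $S$ and $T$ is $|S\triangle T|$, and they are \emph{adjacent} if it equals $2$. Connectedness, components and isolated members of a family refer to this adjacency. By the standard bound for graphs of bounded degree, a given coalition lies in at most $(en^2)^{s-1}$ connected families with $s$ members. For $F\subseteq\cL_k$, let $\nabla F$ consist of the coalitions of size $k+1$ that contain a member of $F$, and let $[F]=\{S\in\cL_k:\nabla\{S\}\subseteq\nabla F\}$.

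\section{The coalitions of a typical simple game}\label{sec:typ}

We rely on three known results.

\begin{itemize}
\item[(K1)] \cite[Theorem 1.7]{JMP} All but a fraction $e^{-\Omega(n^2)}$ of the antichains of $2^N$ contain only sets of sizes between $\lfloor n/2\rfloor-1$ and $\lceil n/2\rceil+1$. All antichains but two have the form $\cW^v_{\min}$, so it is negligible that some coalition of size at most $\lfloor n/2\rfloor-2$ wins.

\item[(K2)] \cite[Lemmas 2.1 and 2.2(iii)]{BGL} There is $C_1>0$ such that the following holds for large $d$ and $1\le a\le\frac12\binom{2d-1}d$. The number of connected families $F$ of $(d-1)$-subsets of a $(2d-1)$-set with $|[F]|=a$ and $|\nabla F|=b$ is at most
\[
\binom{2d-1}{d}\,2^b\exp\Big(-\frac{C_1(b-a)\ln d}{d^{2/3}}\Big),
\]
and there are none unless $b-a\ge a/(2d-1)$.

\item[(K3)] (Kruskal-Katona, in the form of \cite[Problem 13.31]{Lovasz}.) If $F\subseteq\cL_{n-d}$ and $|F|=\binom yd$ with $y\ge d$ real, then $|\nabla F|\ge|F|\,d/(y-d+1)$. In particular, if $d>n/2$ and $|F|\le n^6$, then $y<d+7$ and $|\nabla F|\ge n|F|/16$.
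\end{itemize}

\begin{definition}
Let $m$ be central. A game is \emph{$m$-sparse} if all coalitions of size at most $m-2$ lose and $\cW_{m-1}$ has at most $n^3$ non-isolated members. We denote by $\cG_m$ the set of games $v$ such that $v$ is $m$-sparse and $v^*$ is $(n-m)$-sparse.
\end{definition}

The next statement is a version of Korshunov's description, obtained by the methods of \cite{Sapozhenko,JMP}. We prove it because we need an exceptional probability well below $(n!)^{-3}$. The embedding in Step 1 is a device of Hamm and Kahn (see \cite[Section 3]{JMP}), and Step 2 uses a condition of Koteck\'y-Preiss type \cite{KP}.

\begin{proposition}\label{pr:structure}
Outside a negligible event, $v\in\cG_m$ for exactly one central size $m$.
\end{proposition}

\begin{proof}
Fix a central $m$. A \emph{piece} is a nonempty connected family $\gamma\subseteq\cL_k$ with $k\in\{m-2,m-1\}$, subject to $|[\gamma]|\le M/2$ in the case $k=(n-1)/2$.

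\medskip\noindent\emph{Step 1: for every coalition $S$,}
\begin{equation}\label{eq:pieces}
\sum_{\text{pieces }\gamma\ni S}2^{-|\nabla\gamma|}e^{2|\gamma|/n^2}\le n^{-6}.
\end{equation}
By (K3), the pieces with at most $n^6$ members contribute at most $\sum_{s\ge1}(e^2n^22^{-n/16})^s$, which is exponentially small.

For a larger piece $\gamma\subseteq\cL_k$, put $d=n-k$, so that $n/2<d\le n/2+3$. Add the same $2d-1-n$ new players to $N$ and to every member of $\gamma$. This gives a connected family of $(d-1)$-subsets of a $(2d-1)$-set, with the same values $a=|[\gamma]|$ and $b=|\nabla\gamma|$. Moreover $a\le\frac12\binom{2d-1}d$. This holds by definition if no player was added, and otherwise because fewer than half of the $(d-1)$-sets contain a given new player. There are at most $16^d$ pairs $(a,b)$. By (K2), each pair with $a>n^6$ contributes at most
\[
4^d\exp\Big(-\frac{C_1a\ln d}{2d^{5/3}}+\frac{2a}{n^2}\Big)\le4^de^{-n^4}.
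\]
This proves \eqref{eq:pieces}.

\medskip\noindent\emph{Step 2: large islands have small weight.}
An \emph{island} is a pair $(K,J)$, where $K\subseteq\cL_{m-1}$ is a piece and $J\subseteq\cL_{m-2}$ satisfies $\nabla J\subseteq K$. Its \emph{weight} is $2^{-|\nabla K|}$. We claim that the islands with $|K|\ge n/4$ have total weight $e^{-\Omega(n^2)}$.

By double counting, at most $|K|$ coalitions $S\in\cL_{m-2}$ satisfy $\nabla\{S\}\subseteq K$. So by (K3) the islands with $n/4\le|K|\le n^6$ have total weight at most $\sum_{s\ge n/4}2^n(2en^22^{-n/16})^s=e^{-\Omega(n^2)}$.

For the larger islands, let the \emph{support} of a piece $\gamma$ be $\gamma$ if $\gamma\subseteq\cL_{m-1}$, and $\nabla\gamma$ otherwise. Two pieces \emph{touch} if their supports contain equal or adjacent coalitions. A \emph{cluster} is a nonempty set of pieces that is connected under touching. Every piece touching $\gamma$ contains one of at most $n^4|\gamma|$ coalitions determined by $\gamma$. Hence, with $z(\gamma)=2^{-|\nabla\gamma|}e^{|\gamma|/n^2}$, inequality \eqref{eq:pieces} gives
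\[
\sum_{\gamma'\text{ touching }\gamma}z(\gamma')e^{|\gamma'|/n^2}\le|\gamma|/n^2 .
\]
Let $Z_r(\gamma)$ be the sum of $\prod_{\gamma'\in\Gamma}z(\gamma')$ over the clusters $\Gamma\ni\gamma$ with at most $r$ pieces. Deleting $\gamma$ from a cluster leaves clusters that each contain a piece touching $\gamma$. Thus
\[
Z_{r+1}(\gamma)\le z(\gamma)\prod_{\gamma'\text{ touching }\gamma}(1+Z_r(\gamma')),
\]
and $Z_r(\gamma)\le z(\gamma)e^{|\gamma|/n^2}$ follows by induction. By \eqref{eq:pieces}, the sum of $\prod_{\gamma\in\Gamma}z(\gamma)$ over all clusters is at most $2^n$.

Now let $(K,J)$ be an island with $|K|>n^6$. There are $2^{|\nabla J|}$ families $K'$ with $K'\cup\nabla J=K$, and so
\[
2^{-|\nabla K|}\le\sum_{K'}2^{-|\nabla K'|-|\nabla J|}.
\]
The components of $K'$ and of $J$ are pieces whose supports have union $K$. They therefore form a cluster $\Gamma$, which determines $(K',J)$ and hence $(K,J)$. It satisfies $\sum_{\gamma\in\Gamma}|\nabla\gamma|=|\nabla K'|+|\nabla J|$ and $\sum_{\gamma\in\Gamma}|\gamma|\ge|K|/n>n^5$. These islands thus have total weight at most $2^ne^{-n^3}$.

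\medskip\noindent\emph{Step 3: from weights to probabilities.}
Call $v$ \emph{$m$-admissible} if all coalitions of size at most $m-3$ lose and all components of $\cW_{m-1}$ are pieces. Each component $K$ then gives an island of $v$, with $J=\{S\in\cW_{m-2}:\nabla\{S\}\subseteq K\}$. Since $\nabla\{S\}$ is connected, every $S\in\cW_{m-2}$ belongs to exactly one such $J$.

The probability that $v$ is $m$-admissible and has given distinct islands $(K_q,J_q)$, $1\le q\le r$, is at most the product of their weights. Indeed, in such a game the families $\nabla K_q$ are disjoint. Turn into losing coalitions all members of the $K_q$ and $J_q$, together with an arbitrary subfamily of $\bigcup_q\nabla K_q$. Every winning proper subset of a changed coalition lies in some $K_q\cup J_q$, so the result is a simple game. Both $v$ and the chosen subfamily can be recovered from it, which gives the bound.

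By Step 2, it is negligible that $v$ is $m$-admissible and has an island with $|K|\ge n/4$. Smaller islands have $J=\varnothing$. Let $Q$ be the total size of the components with $2\le|K|<n/4$. With $d=n-m+1\ge(n+1)/2$, a component with $s$ members has $|\nabla K|\ge ds-\binom s2$. Expanding the product in $e^Q\le\prod_K(1+e^{|K|})$, we get
\[
\E\big[e^Q\,\mathbf 1_{\{v\ m\text{-admissible}\}}\big]\le\exp\Big(\sum_{2\le s<n/4}2^n(en^2)^{s-1}e^s2^{-ds+\binom s2}\Big)\le e^{2e^3n^2},
\]
because the first term is at most $e^3n^2$ and consecutive terms have ratio $e^2n^22^{s-d}\le\frac12$. Markov's inequality now bounds the probability that $Q>n^3$. Altogether, it is negligible that $v$ is $m$-admissible but not $m$-sparse.

\medskip\noindent\emph{Step 4: the choice of $m$.}
By (K1) we may assume that no coalition of size at most $\lfloor n/2\rfloor-2$ wins in $v$ or in $v^*$. If $n$ is even, both games are $n/2$-admissible and Step 3 ends the proof.

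Let $n=2r-1$. Both games are $(r-1)$-admissible. Let $F$ and $F^*$ be their families of winning coalitions of size $r-1$. Suppose that $S\in[F]$ and $T\in[F^*]$ are disjoint. Then $N\setminus T\in\nabla\{S\}$ contains some $S'\in F$, and $N\setminus S'\in\nabla\{T\}$ contains a member of $F^*$. This contradicts $v^*(N\setminus S')=0$. So $\nabla[F]$ contains no complement of a member of $[F^*]$, and
\[
|[F]|+|[F^*]|\le|\nabla[F]|+|[F^*]|\le M .
\]
Hence $v$ or $v^*$ is $r$-admissible. By Step 3, $v\in\cG_r\cup\cG_{r-1}$ outside a negligible event.

A game in $\cG_r\cap\cG_{r-1}$ is determined by $F$ and $F^*$. Each of them has at most $M/r+n^3$ members, since isolated members $S$ have disjoint families $\nabla\{S\}$ of size $r$. There are only $2^{o(M)}$ such games, while $|\SG|\ge2^M$.
\end{proof}

We next compare the three relevant sizes with independent random families. For $S\in\cL_{m-1}\cup\cL_{m+1}$, let $\partial S$ be the family of coalitions of size $m$ that contain $S$ or are contained in $S$. For a family, $\partial$ denotes the union over its members. Put $p_S=1/(1+2^{|\partial S|})$, and note that $p_S\le p:=2^{-n/2}$. For $v\in\cG_m$ write
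\[
A=\cW_{m-1},\qquad Y=\cW_m,\qquad B=\cL_{m+1}\setminus\cW_{m+1},\qquad D=A\cup B.
\]

\begin{proposition}\label{pr:coupling}
The uniform game $v$ can be defined jointly with a uniform central size $m$ and families $A_0\subseteq\cL_{m-1}$, $X\subseteq\cL_m$, $B_0\subseteq\cL_{m+1}$ so that:
\begin{itemize}
\item[(i)] given $m$, all coalitions are included in these families independently, with probability $1/2$ for $X$ and $p_S$ for $D_0=A_0\cup B_0$;
\item[(ii)] outside a negligible event, $v\in\cG_m$, $|D\triangle D_0|\le n^6$ and $Y=(X\cup\partial A)\setminus\partial B$.
\end{itemize}
\end{proposition}

\begin{proof}
Duality gives $|\cG_m|=|\cG_{n-m}|$. By Proposition \ref{pr:structure}, choosing first $m$ and then a uniform game in $\cG_m$ gives a law within total variation distance $e^{-\Omega(n^2)}$ of the uniform one. So we may fix $m$ and take $v$ uniform on $\cG_m$.

Let $V=\cL_{m-1}\cup\cL_{m+1}$. Distinct $S,T\in V$ are adjacent exactly when $\partial S\cap\partial T\ne\varnothing$. Monotonicity says only that $\partial A\subseteq Y$ and $\partial B\cap Y=\varnothing$. Hence each possible $D$ has probability proportional to $2^{-|\partial D|}$. Given $D$, we may generate $Y$ as $(X\cup\partial A)\setminus\partial B$, with $X$ independent of everything else.

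Condition on the family $D_1$ of non-isolated members of $D$, which has size at most $2n^3$. Let $V_1$ consist of the members of $V$ equal or adjacent to a member of $D_1$, so $|V_1|\le2n^5$. Then $I=D\setminus D_1$ ranges over all subfamilies of $V\setminus V_1$ without adjacent members, with probability proportional to $\prod_{S\in I}2^{-|\partial S|}$. Given the status of all other coalitions, $S$ belongs to $I$ with probability $p_S$ if $S\notin V_1$ and no neighbour of $S$ is in $I$, and with probability $0$ otherwise.

Reveal $I$ in a fixed order, and let $q_S$ be the conditional probability that $S\in I$ given the past. By the last observation $q_S\le p_S$, and each later coalition has conditional probability at most $p$ of lying in $I$. So $q_S\ge p_S(1-n^2p)$ if $S\notin V_1$ and no earlier neighbour of $S$ is in $I$. Take independent uniform variables $U_S\in[0,1]$, independent of $D_1$. Put $S$ in $I$ if $U_S<q_S$, and in $D_0$ if $U_S<p_S$. Then (i) holds and $I\subseteq D_0$. Every $S\in D\triangle D_0$ satisfies one of the following:
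\begin{itemize}
\item[(a)] $S\in V_1$;
\item[(b)] $S$ is a non-isolated member of $D_0$;
\item[(c)] $p_S(1-n^2p)\le U_S<p_S$.
\end{itemize}
Let $r=n^3$. The probability that $r$ coalitions satisfy (c) is at most $(2^nn^2p^2)^r/r!\le(e/n)^r$. The same bound holds for the probability that $D_0$ contains $r$ disjoint pairs of adjacent coalitions. If it does not, a maximal set of such pairs shows that at most $2rn^2$ coalitions satisfy (b). Thus $|D\triangle D_0|\le4n^5+n^3\le n^6$ outside a negligible event.
\end{proof}

From now on we work with this construction, and set
\[
x^-=\deg A_0,\qquad x^0=\deg X,\qquad x^+=-\deg B_0,\qquad\Delta=n^92^{n/4}.
\]
Given $m$, the three vectors are independent.

\begin{proposition}\label{pr:scores}
Outside a negligible event the following hold, with distances measured by $\|\cdot\|$.
\begin{itemize}
\item[(i)] $\mu_k=0$ for $k<m-1$, and $\mu_k^*=0$ for $k<n-m-1$. The vectors $\mu_{m-1}$ and $\kappa_{m-1}$ are within $n^6$ of $x^-$. The vectors $\mu^*_{n-m-1}$ and $\kappa_{m+2}$ are within $n^6$ of $x^+$.
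\item[(ii)] The vectors $\mu_m$, $\mu^*_{n-m}$, $\kappa_m$ and $\kappa_{m+1}$ are within $\Delta$ of $x^0$.
\item[(iii)] All vectors $\mu_k,\mu_k^*,\kappa_k$ not listed in (ii) have seminorm at most $\Delta$. Moreover $\mu_k\equiv\kappa_k\equiv0$ unless $-1\le k-m\le2$, and $\mu_k^*\equiv0$ unless $-1\le k-(n-m)\le2$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $m$, and let $C=\{T\in\cL_{m+1}\setminus B:\partial T\cap Y=\varnothing\}$. We first show that, outside a negligible event,
\begin{equation}\label{eq:small}
\|\deg F\|\le\Delta/3\quad\text{for }F=A,\ B,\ Y\setminus X,\ X\setminus Y,\ X\cap\partial D,\ C.
\end{equation}
Through the formula for $Y$, each $F$ is a function of $(D,X)$. Whether $S\in F$ depends only on the coalitions at distance at most $2$ from $S$. Let $F_0$ be the same function of $(D_0,X)$. Then $|F\triangle F_0|\le n^8$ whenever Proposition \ref{pr:coupling}(ii) holds.

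For the first five families, $\E|F_0|\le n\E|D_0|\le n2^{n/2}$. If $T\in C_0$, then each $S\in\partial T$ is outside $X$ or has a superset other than $T$ in $B_0$. These $m+1$ events are independent, so $\E|C_0|\le2^n(\frac12+np)^{m+1}\le n2^{n/2}$ as well.

Colour the coalitions greedily with $n^4$ colours so that coalitions of the same colour are at distance more than $4$. The number of members of $F_0$ with a given colour and containing a given player is a sum of independent indicators, with mean at most $n2^{n/2}$. By Bernstein's inequality it deviates from its mean by more than $n^32^{n/4}$ with probability at most $2e^{-n^4/3}$. By symmetry $\E\deg F_0\equiv0$. Hence $\|\deg F_0\|\le2n^72^{n/4}$ outside a negligible event, and \eqref{eq:small} follows.

The minimal winning coalitions of sizes $m-1$, $m$ and $m+1$ form the families $A$, $X\setminus\partial D$ and $C$. Each one of size $m+2$ contains a non-isolated member of $B$, so there are at most $n^4$ of them. No other size occurs. This proves the claims about $\mu_k$.

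Proposition \ref{pr:coupling} remains true if $v,m,A_0,B_0,X$ are replaced by $v^*$, $n-m$ and the families of complements of the members of $B_0$, $A_0$ and $\cL_m\setminus X$. Up to $\equiv$, this exchanges $x^-$ with $x^+$ and preserves $x^0$. The claims about $\mu^*_k$ follow.

Finally, the members of $\cW_k$ that contain $i$ and still win without $i$ correspond to the members of $\cW_{k-1}$ that avoid $i$. So $\kappa_k\equiv\deg\cW_k+\deg\cW_{k-1}$, which gives
\begin{align*}
\kappa_{m-1}&\equiv\deg A, & \kappa_m&\equiv\deg Y+\deg A,\\
\kappa_{m+1}&\equiv\deg Y-\deg B, & \kappa_{m+2}&\equiv-\deg B,
\end{align*}
and $\kappa_k\equiv0$ otherwise. Together with \eqref{eq:small}, this proves the remaining claims.
\end{proof}

\section{Independence of the rankings}\label{sec:ind}

We have to show that the errors in Proposition \ref{pr:scores} hardly affect the probability of any single order, although this probability is only about $1/n!$. Let $\sigma$ be a linear order and $h\ge1$. A vector $u$ \emph{firmly follows} $\sigma$ with margin $h$ if $u_i-u_j>h$ whenever $\sigma$ puts $i$ above $j$. It \emph{loosely follows} $\sigma$ if $u_i-u_j\ge-h$ for the same pairs.

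\begin{proposition}\label{pr:order}
Let $F$ contain each member of $\cL_k$ independently with probability $q$, and put $s^2=q(1-q)\binom{n-2}{k-1}$. Let $1\le h\le s/(6n^4)$. For every linear order $\sigma$, the probabilities that $u=\deg F$ follows $\sigma$ firmly and loosely with margin $h$ are both $(1+O(n^4h/s))/n!$.
\end{proposition}

\begin{proof}
Let $H$ be the graph on $N$ in which $ij$ is an edge if $|u_i-u_j|\le h$, and put $\eta=3\sqrt n\,h/s$. We claim that every forest $T$ on $N$ with $r$ edges satisfies
\begin{equation}\label{eq:forest}
\Pr(T\subseteq H)\le\eta^r.
\end{equation}
To an edge $f=ij$ correspond $\binom{n-2}{k-1}$ disjoint pairs $\{S\cup\{i\},S\cup\{j\}\}$ in $\cL_k$. Choose greedily $L=\lfloor\binom{n-2}{k-1}/(2n)\rfloor$ of them for each edge of $T$, so that all chosen pairs are disjoint. This is possible because the earlier choices exclude at most $2(n-2)L$ pairs.

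Condition on $F$ outside the chosen pairs, and on the number of members of $F$ in each chosen pair. Let $Z_f$ count the pairs chosen for $f$ for which this number is $1$. Then
\[
u=u'+\sum_{f\in T}\xi_fg_f ,
\]
where $u'$ is fixed, $g_{ij}=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$, and the $\xi_f$ are independent with laws $\mathrm{Bin}(Z_f,\frac12)$. Since $T$ is a forest, the $g_f$ have an invertible Gram matrix. So the $r$ integers $u_i-u_j$, $ij\in T$, determine all the $\xi_f$. Each value of $\xi_f$ has probability at most $(Z_f+1)^{-1/2}$. The conditional probability of $T\subseteq H$ is therefore at most $(3h)^r\prod_f(Z_f+1)^{-1/2}$. The $Z_f$ are independent with law $\mathrm{Bin}(L,2q(1-q))$, and
\[
\big(\E(Z_f+1)^{-1/2}\big)^2\le\E\frac1{Z_f+1}\le\frac1{2q(1-q)(L+1)}\le\frac n{s^2}.
\]
This proves \eqref{eq:forest}.

By symmetry, neither probability in the statement depends on $\sigma$. The vector $u$ firmly follows some order exactly when $H$ has no edges. So the first probability is at least $(1-n^2\eta)/n!$.

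Let $r(H)$ be the number of edges in a spanning forest of $H$. In an order that $u$ follows loosely, the relative position of players from different components of $H$ is forced. A component with $c$ players has $c!\le n^{c-1}$ orderings, so $u$ loosely follows at most $n^{r(H)}$ orders. There are at most $n^{2r}$ forests with $r$ edges, and \eqref{eq:forest} gives
\[
\E\,n^{r(H)}\le\sum_{r\ge0}(n^3\eta)^r\le1+2n^3\eta .
\]
So the second probability is at most $(1+2n^3\eta)/n!$. It is also at least the first.
\end{proof}

\begin{theorem}\label{th:main}
Let $v$ be uniform on $\SG$. Uniformly over all linear orders $\sigma,\tau,\rho$ on $N$, both of the following events have probability
\[
\frac{1+O(2^{-n/25})}{(n!)^3}.
\]
\begin{itemize}
\item[(a)] $R^v_\ell=\sigma$, $R^v_c=\tau$, and $R^v_\phi=\rho$ for every moderate index $\phi$.
\item[(b)] $\sigma\subseteq R^v_\ell$, $\tau\subseteq R^v_c$, and $\rho\subseteq R^v_\phi$ for some moderate index $\phi$.
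\end{itemize}
\end{theorem}

\begin{proof}
Put $h_0=5\cdot2^{n/5}\Delta=5n^92^{9n/20}$. Let $\mathsf F(\sigma,\tau,\rho)$ be the event that $x^-$, $x^+$, $x^0$ firmly follow $\sigma$, $\tau$, $\rho$ with margins $n^6$, $n^6$, $h_0$, respectively. Let $\mathsf L(\sigma,\tau,\rho)$ be the event that they follow these orders loosely with the same margins.

Given $m$, the three vectors are independent. Their parameters $s$ in Proposition \ref{pr:order} satisfy
\begin{equation}\label{eq:scales}
s_-^2\ge2^{n/2}/n,\qquad s_+^2\ge2^{n/2}/n,\qquad s_0^2\ge2^n/n.
\end{equation}
In all three cases $n^4h/s=O(\eps_n)$. Applying Proposition \ref{pr:order}, with the order reversed for $\deg B_0=-x^+$, we find that
\begin{equation}\label{eq:FL}
\Pr\mathsf F(\sigma,\tau,\rho)\ \text{ and }\ \Pr\mathsf L(\sigma,\tau,\rho)\ \text{ are both }\ \frac{1+O(\eps_n)}{(n!)^3}.
\end{equation}

Assume now the conclusions of Proposition \ref{pr:scores}. By part (i), the LRM ranks first by $\mu_{m-1}$. So it puts $i$ strictly above $j$ whenever $x^-_i-x^-_j>n^6$. The same holds for $R_c^v$ and $x^+$. Divide a moderate sum $\sum w_k\mu_k$, $\sum w_k\mu^*_k$ or $\sum w_k\kappa_k$ by $w_m$, $w_{n-m}$ or $w_m+w_{m+1}$, respectively. By parts (ii) and (iii), the result is within $h_0$ of $x^0$. So every moderate index puts $i$ strictly above $j$ whenever $x^0_i-x^0_j>h_0$. Outside a negligible event we therefore have
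\[
\mathsf F(\sigma,\tau,\rho)\ \Rightarrow\ \text{(a)}\ \Rightarrow\ \text{(b)}\ \Rightarrow\ \mathsf L(\sigma,\tau,\rho),
\]
and the theorem follows from \eqref{eq:FL}.
\end{proof}

\begin{corollary}\label{co:agree}
With probability $1-O(\eps_n)$, all moderate indices give the same linear order. For a given moderate index $\phi$, any two of the rankings $R^v_\ell$, $R^v_c$, $R^v_\phi$
\begin{itemize}
\item[(i)] order two given players in opposite ways with probability $\frac12+O(\eps_n)$;
\item[(ii)] are equal with probability $(1+O(\eps_n))/n!$, and are the reverse of each other with probability $(1+O(\eps_n))/n!$.
\end{itemize}
\end{corollary}

\begin{proof}
The events (a) are disjoint for distinct triples. Summing their probabilities gives the first claim and (i). The event $R^v_\ell=R^v_c$ contains the events (a) for the $(n!)^2$ triples $(\sigma,\sigma,\rho)$, and is covered by the events (b) for the same triples. The other cases of (ii) are proved in the same way.
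\end{proof}

\section{Duality and the desirability relations}\label{sec:dual}

By \cite[Corollary 1]{AFM}, the LRM is self-dual on complete games, that is, $R^v_\ell=R^{v^*}_\ell$. The next result shows that for large $n$ completeness accounts for a vanishing share of the games with this property. It also shows that the three rankings of Theorem \ref{th:main} typically determine the weak desirability relation.

\begin{theorem}\label{th:weak}
Let $v$ be uniform on $\SG$.
\begin{itemize}
\item[(i)] The LRM is self-dual on $v$ with probability $(1+O(\eps_n))/n!$.
\item[(ii)] With probability $1-O(\eps_n)$, the weak desirability relation of $v$ equals $R^v_\ell\cap R^v_c\cap R^v_\beta$.
\item[(iii)] The game $v$ is weakly complete with probability $(1+O(\eps_n))/(n!)^2$.
\item[(iv)] It is negligible that $i\succeq j$ for some $i\ne j$, and in particular that $v$ is complete.
\end{itemize}
\end{theorem}

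\begin{proof}
Part (i) is contained in Corollary \ref{co:agree}. For (ii) and (iii), assume the conclusions of Proposition \ref{pr:scores}. On the event $\mathsf F(\sigma,\tau,\rho)$, the vector $\kappa_{m-1}$ induces $\sigma$, the vectors $\kappa_m$ and $\kappa_{m+1}$ induce $\rho$, and $\kappa_{m+2}$ induces $\tau$. All other $\kappa_k$ are constant vectors. So the weak desirability relation is $\sigma\cap\tau\cap\rho=R^v_\ell\cap R^v_c\cap R^v_\beta$. Summing \eqref{eq:FL} over all triples gives (ii).

In particular, $v$ is weakly complete on each of the $n!$ disjoint events $\mathsf F(\sigma,\sigma,\sigma)$. Conversely, if $v$ is weakly complete, then all the $\kappa_k$ are non-increasing along some linear order $\sigma$. Applied to $\kappa_{m-1}$, $\kappa_{m+2}$ and $\kappa_m$, this implies $\mathsf L(\sigma,\sigma,\sigma)$. Now \eqref{eq:FL} gives (iii).

For (iv), fix $i\ne j$. By Chernoff's bound, outside a negligible event at least $\frac15\binom{n-2}{m-1}$ sets $S\subseteq N\setminus\{i,j\}$ satisfy $S\cup\{j\}\in X$ and $S\cup\{i\}\notin X$, and also $|D_0|\le2\cdot2^{n/2}$. By Proposition \ref{pr:coupling} we may then assume $|X\triangle Y|\le n|D|\le3n2^{n/2}$. So for one of these sets $S\cup\{j\}$ wins and $S\cup\{i\}$ loses.
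\end{proof}

By (ii) and Theorem \ref{th:main}, the weak desirability relation is within total variation distance $O(\eps_n)$ of the intersection of three independent uniform linear orders. This is the random three-dimensional order of Winkler \cite{Winkler}. For example, two given players are comparable in it with probability tending to $1/4$.

\section{From the Public Good Index to the LRM}\label{sec:disc}

The LRM is characterized in \cite{AFM} by three properties. We recall the first two.
\begin{itemize}
\item \emph{Desirable Monotonicity} (DM): equally desirable players are tied, and a strictly more desirable player is ranked strictly higher.
\item \emph{Anonymity of Minimal Winning Coalitions} (AMWC): $i$ and $j$ compare in the same way in two games if the minimal winning coalitions containing $i$ but not $j$ are the same, and those containing $j$ but not $i$ correspond under a size-preserving bijection.
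\end{itemize}
The third, \emph{Independence of Larger Minimal Winning Coalitions} (ILMWC), asks that a strict comparison survive the addition of minimal winning coalitions larger than all those containing either player. To see the role of this last axiom in Theorem \ref{th:main}, we replace the absolute priority of small coalitions by a discount.

\begin{definition}
For $\lambda\ge1$, the \emph{discounted Public Good Index} is $\phi^\lambda=\sum_k\lambda^{-k}\mu_k$. We denote its ranking by $R^v_{[\lambda]}$.
\end{definition}

This is the ranking of the PGI for $\lambda=1$, and the LRM for $\lambda\ge2^n$. A different way of making the PGI monotone, by mixing it with the Banzhaf index, is studied in \cite{FK}.

\begin{proposition}\label{pr:dm}
Let $n\ge3$. The solution $R_{[\lambda]}$ satisfies AMWC. It satisfies DM if and only if $\lambda>n-2$.
\end{proposition}

\begin{proof}
Let $\cI$ and $\cJ$ be the families of sets $S\subseteq N\setminus\{i,j\}$ such that $S\cup\{i\}$, respectively $S\cup\{j\}$, is minimal winning. Then
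\[
\lambda(\phi^\lambda_i-\phi^\lambda_j)=\sum_{T\in\cI}\lambda^{-|T|}-\sum_{S\in\cJ}\lambda^{-|S|},
\]
which gives AMWC.

Let $\lambda>n-2$ and $i\succeq j$. If $S\in\cJ$, then $S$ loses and $S\cup\{i\}$ wins, so $S$ contains some $T\in\cI$. For a fixed $T$, the sets $S\setminus T$ with $T\subseteq S\in\cJ$ form an antichain in $N\setminus\{i,j\}$. Since $\binom{n-2}s<\lambda^s$ for $s\ge1$, the LYM inequality gives
\[
\sum_{S\in\cJ,\ S\supseteq T}\lambda^{-|S|}\le\lambda^{-|T|},
\]
with equality only if $T\in\cJ$. Summing over $T$ yields $\phi^\lambda_i\ge\phi^\lambda_j$. Equality forces $\cI\subseteq\cJ$, and hence $j\succeq i$. This proves DM.

Conversely, consider the game with minimal winning coalitions $\{1\}$ and $\{2,k\}$, $3\le k\le n$. Player $1$ is strictly more desirable than player $2$, while $\phi^\lambda_1=1/\lambda$ and $\phi^\lambda_2=(n-2)/\lambda^2$.
\end{proof}

Thus $R_{[n-1]}$ satisfies DM and AMWC, and it equals the LRM on every complete game. But $\phi^{n-1}$ is moderate for large $n$. By Corollary \ref{co:agree} it gives the Banzhaf ranking in almost all games, and the LRM in only a fraction $(1+o(1))/n!$ of them. So DM and AMWC alone do not separate a solution from the classical indices.

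We now find the discount at which the separation occurs. For $k$ central put $t_k=\lambda\,2^{-(k-1)/2}$, and let $\Av$ denote the average over the one or two central sizes $k$.

\begin{theorem}\label{th:threshold}
Let $v$ be uniform on $\SG$. As $n\to\infty$, uniformly in $\lambda\ge1$,
\begin{align*}
\Pr\big(R^v_{[\lambda]}=R^v_\beta\big)&=\Av\exp\Big(-\frac{n^2t_k}{2\pi}\Big)+o(1),\\
\Pr\big(R^v_{[\lambda]}=R^v_\ell\big)&=\Av\exp\Big(-\frac{n^2}{2\pi t_k}\Big)+o(1).
\end{align*}
The rankings $R^v_{[\lambda]}$ and $R^v_\beta$ order two given players in opposite ways with probability $\Av\frac1\pi\arctan t_k+o(1)$.
\end{theorem}

\begin{proof}
Condition on $m$. We use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pollard}, which reads as follows. Let $\xi_S$ be independent centred random vectors in $\mathbb{R}^n$, let $\delta>0$, and put $\zeta=n\delta^{-3}\sum_S\E|\xi_S|^3$, with the Euclidean norm. Then $\sum_S\xi_S$ can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability $O(\zeta(1+|\ln\zeta|/n))$.

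In the notation of Proposition \ref{pr:order}, take $F=A_0$ or $F=X$, and let $\xi_S=(\mathbf 1_{\{S\in F\}}-q)\mathbf 1_S/s$ and $\delta=\eps_n$. We have $\sum_S\E|\xi_S|^3\le5n^{3/2}/s$, so $\zeta\to0$ by \eqref{eq:scales}. The covariance matrix of $\sum_S\xi_S$ is the identity plus a nonnegative multiple of the all-ones matrix. Hence there are independent standard Gaussian vectors $G,G'\in\mathbb{R}^N$ such that, with probability $1-o(1)$,
\[
\|x^0/s_0-G\|\le6\eps_n,\qquad\|x^-/s_--G'\|\le6\eps_n .
\]

Put $t=\lambda s_-/s_0$. With $q=1/(1+2^{n-m+1})$ we have $s_-^2/s_0^2=4q(1-q)\frac{m-1}{n-m}$, and so $t=(1+o(1))\,t_{n-m}$. Proposition \ref{pr:scores} gives
\[
\|\lambda^m\phi^\lambda-\lambda x^--x^0\|\le\lambda n^6+3\Delta.
\]
Dividing by $s_0\sqrt{1+t^2}$, we see that a positive multiple of $\phi^\lambda$ is within $O(\eps_n)$ of the standard Gaussian vector $(G+tG')/\sqrt{1+t^2}$. Likewise, positive multiples of $\beta$ and $\mu_{m-1}$ are within $O(\eps_n)$ of $G$ and $G'$. The coordinates of a standard Gaussian vector differ pairwise by more than $n^{-3}$ with probability $1-O(1/n)$. So with probability $1-o(1)$, uniformly in $\lambda$, the rankings $R^v_\beta$, $R^v_\ell$ and $R^v_{[\lambda]}$ are those of $G$, $G'$ and $G+tG'$.

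Let $I_{ij}$ indicate that $G$ and $G+tG'$ order $i$ and $j$ in opposite ways. By rotational invariance, $\E I_{ij}=\frac1\pi\arctan t$. This gives the last claim.

The event $I_{ij}=1$ implies $|G_i-G_j|\le t|G'_i-G'_j|$. Conditioning on $G'$ and $G_1$, we get $\E[I_{12}I_{13}]=O(t^2)$. Each $I_{ij}$ is independent of the collection of indicators of the pairs disjoint from $\{i,j\}$. Let $Z=\sum_{i<j}I_{ij}$. The Chen-Stein bound \cite[Theorem 1]{AGG}, with sums over pairs of players $f$ and $f'$, gives
\[
|\Pr(Z=0)-e^{-\E Z}|\le\sum_{f\cap f'\ne\varnothing}\E I_f\,\E I_{f'}+\sum_{|f\cap f'|=1}\E[I_fI_{f'}]=O(n^3t^2).
\]
Therefore $\Pr(Z=0)=\exp(-n^2t/(2\pi))+o(1)$ uniformly for $t\le n^{-7/4}$. The same holds for larger $t$, since $Z$ is non-decreasing in $t$ and both sides are then $o(1)$. Replacing $t$ by $t_{n-m}$ and averaging over $m$ proves the first formula. The second follows by exchanging $G$ with $G'$ and $t$ with $1/t$.
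\end{proof}

\section{Conclusions}\label{sec:concl}

In a uniformly random simple game with many players, the power to win measured by the LRM and the power to block measured by the criticality-based ranking are asymptotically independent of each other and of the classical indices. The classical indices are decided by the coalitions of a central size. The LRM is decided by the rare winning coalitions just below that size, and the criticality-based ranking by the rare losing coalitions just above it. This description also gives the asymptotic proportions of weakly complete games and of games with a self-dual LRM.

These results are asymptotic and concern the uniform distribution on all simple games. They make no prediction for small committees or for special classes of games. Proper games would be a natural next case, since they include the games with $v=v^*$, on which the two lexicographic rankings always coincide.

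\begin{thebibliography}{99}

\bibitem{ADFM} Aleandri, M., Dall'Aglio, M., Fragnelli, V., Moretti, S. (2021) Minimal winning coalitions and orders of criticality. \textit{Annals of Operations Research}. doi:10.1007/s10479-021-04199-6.

\bibitem{AFM} Aleandri, M., Fragnelli, V., Moretti, S. (2022) Lexicographic ranking based on minimal winning coalitions. arXiv:2207.07302.

\bibitem{AGG} Arratia, R., Goldstein, L., Gordon, L. (1989) Two moments suffice for Poisson approximations: the Chen-Stein method. \textit{Annals of Probability}, 17, 9-25.

\bibitem{BGL} Balogh, J., Garcia, R.I., Li, L. (2021) Independent sets in the middle two layers of Boolean lattice. \textit{Journal of Combinatorial Theory, Series A}, 178, 105341. Numbering as in arXiv:2004.03060.

\bibitem{Banzhaf} Banzhaf, J. (1965) Weighted voting doesn't work: a mathematical analysis. \textit{Rutgers Law Review}, 19, 317-343.

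\bibitem{CF} Carreras, F., Freixas, J. (2008) On ordinal equivalence of power measures given by regular semivalues. \textit{Mathematical Social Sciences}, 55, 221-234.

\bibitem{DP} Deegan, J., Packel, E.W. (1978) A new index of power for simple $n$-person games. \textit{International Journal of Game Theory}, 7, 113-123.

\bibitem{DM} Diffo Lambo, L., Moulen, J. (2002) Ordinal equivalence of power notions in voting games. \textit{Theory and Decision}, 53, 313-325.

\bibitem{Freixas} Freixas, J. (2010) On ordinal equivalence of the Shapley and Banzhaf values for cooperative games. \textit{International Journal of Game Theory}, 39, 513-527.

\bibitem{FK} Freixas, J., Kurz, S. (2014) The cost of getting local monotonicity. arXiv:1411.0944.

\bibitem{FM} Fritz, F., Moretti, S. (2026) Lexicographic social ranking on monotonic coalitional rankings. arXiv:2608.24596.

\bibitem{Holler} Holler, M.J. (1982) Forming coalitions and measuring voting power. \textit{Political Studies}, 30, 262-271.

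\bibitem{Isbell} Isbell, J.R. (1958) A class of simple games. \textit{Duke Mathematical Journal}, 25, 423-439.

\bibitem{JMP} Jenssen, M., Malekshahian, A., Park, J. (2024) On Dedekind's problem, a sparse version of Sperner's theorem, and antichains of a given size in the Boolean lattice. arXiv:2411.03400.

\bibitem{Korshunov} Korshunov, A.D. (1981) On the number of monotone Boolean functions (in Russian). \textit{Problemy Kibernetiki}, 38, 5-108.

\bibitem{KP} Koteck\'y, R., Preiss, D. (1986) Cluster expansion for abstract polymer models. \textit{Communications in Mathematical Physics}, 103, 491-498.

\bibitem{Lovasz} Lov\'asz, L. (1979) \textit{Combinatorial Problems and Exercises}. North-Holland.

\bibitem{MVP} Merlin, V., Valognes, F., Pai, M. (2004) Discrepancies among TU games solutions: a probabilistic approach. Working paper.

\bibitem{Pollard} Pollard, D. (2002) \textit{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.

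\bibitem{Sapozhenko} Sapozhenko, A.A. (1989) The number of antichains in multilayered ranked sets (in Russian). \textit{Diskretnaya Matematika}, 1(2), 110-128.

\bibitem{SS} Shapley, L.S., Shubik, M. (1954) A method for evaluating the distribution of power in a committee system. \textit{American Political Science Review}, 48, 787-792.

\bibitem{Winkler} Winkler, P. (1985) Random orders. \textit{Order}, 1, 317-331.

\end{thebibliography}
\end{document}
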